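# The number of randomizations needed for robust policies in Constrained Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite discounted Markov decision process with $K$ equality constraints has, when feasible, an optimal stationary policy with at most $K$ randomizations. We ask how many are needed if the policy must follow small changes in the constraint values. We work near an interior feasible value, with stationary policies that meet the constraints exactly and are $\varepsilon$-optimal, $\varepsilon>0$. The worst-case answer is exactly $2K$ for continuous or Lipschitz dependence, and exactly $3K$ for differentiable dependence or for a fixed set of actions. For all but finitely many discount factors, $3K$ randomizations suffice for one smooth family on the whole interior of the feasible set. Under exact optimality there is no bound in terms of $K$, already for $K=2$ and even when Lipschitz optimal families exist.

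**Index Terms**

Markov Decision Processes, Constrained MDP, Discounted Cost, Randomization, Robustness, Steitz-type theorems.

## I. Introduction

Optimal policies for a constrained Markov decision process must in general randomize, but not much. With $K$ constraints, $K$ randomizations suffice whatever the size of the model [2, Theorem 3.8], [3]. A transmitter with a prescribed power consumption can thus be run from a table of actions and one biased coin. When the prescribed level drifts, one would like to adjust the coin and leave the table alone.

Zadorojniy and Shwartz [1] call an optimal policy robust if a small change in the constraint values can be met, optimally, by a small change in the policy. They prove that changing only the randomization probabilities of an optimal policy gives a policy that is optimal for the constraint values it attains [1, Theorem 8]. Combining this with the bound $K$, they conclude that few parameters need adjusting. However, the values attained in this way need not fill a neighborhood of the original value. We determine how many randomizations it takes to follow *every* small change.

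For exactly optimal policies, the number cannot be bounded in terms of $K$. We give models with two constraints and $n$ states in which locally Lipschitz optimal families exist. Yet each of them needs $n/8$ randomizations, and each continuous optimal family needs $\log_2 n-1$.

An arbitrarily small loss $\varepsilon$ in the cost restores a bound. For equality constraints, met exactly near an interior feasible value, the worst cases over all finite models are as follows.

| Dependence of the policy on the constraint values | Randomizations |
|---|---|
| arbitrary (known) | $K$ |
| continuous, or Lipschitz | $2K$ |
| differentiable, or within a fixed set of actions | $3K$ |

We know of no earlier bounds of this kind. Sensitivity to the discount factor and the transitions is studied in [4]. The relation between randomizations and mixtures of deterministic policies is developed in [5]. The recent descriptions of the trade-off surface in [6] and [7] assume, respectively, a positive initial distribution and a unichain average-cost model.

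If every policy visits every state, classical results apply. The lifting theorem of Walkup and Wets [8] then gives a continuous optimal family with $K$ randomizations. Steinitz's theorem [9], that a positively spanning subset of $\mathbb R^K$ contains one with at most $2K$ elements, gives a fixed set of actions with $2K$. Our results show that states which a policy can avoid cost exactly $K$ more. Convexity alone gives no bound: if a cross-polytope of any dimension is projected on a coordinate axis, no proper face covers a neighborhood of the origin.

Section II states the problem and Section III collects facts about its linear program. Section IV contains the lower bounds. Section V proves the matching upper bounds and discusses inequality constraints. Section VI lists what remains open.

Notation: Vector inequalities are coordinatewise. A *pair* is a state-action pair.

## II. The Constrained Problem

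### A. The Model

The state space $X$ and the action space $U$ are finite. Action $u$ moves the process from $x$ to $y$ with probability $P_{xy}(u)$. It incurs a cost $c(x,u)$ and a vector $d(x,u)\in\mathbb R^K$ of constraint costs. The initial distribution is $\sigma$ and the discount factor is $0<\beta<1$. All policies are stationary, and are regarded as vectors $\{\pi(u|x)\}$. Put

$$C(\pi)=(1-\beta)E^\pi\sum_{t\ge1}\beta^{t-1}c(X_t,U_t),\qquad D(\pi)=(1-\beta)E^\pi\sum_{t\ge1}\beta^{t-1}d(X_t,U_t).$$

The *support* of $\pi$ is the set of pairs with $\pi(u|x)>0$. Its *number of randomizations* is the size of the support minus $|X|$.

### B. Families of policies

For $V\in\mathbb R^K$, the problem is

$$\mathrm{COP}(V):\quad\text{minimize } C(\pi)\quad\text{subject to } D(\pi)=V.$$

Let $F(V)$ be its value, and let $\Omega$ be the interior of the set of feasible $V$.

A *family* is a map $V\mapsto\pi_V$, defined on an open subset of $\Omega$, with $D(\pi_V)=V$. It is *$\varepsilon$-optimal* if $C(\pi_V)\le F(V)+\varepsilon$ throughout, and *optimal* if this holds with $\varepsilon=0$.

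A family is *$s$-retunable at $V^0$* if one set of at most $|X|+s$ pairs contains the support of $\pi_V$ for all $V$ near $V^0$. This is the situation of [1, Theorem 8]: the actions are fixed, and at most $s$ probabilities are adjusted.

## III. The Linear Program and Its Faces

### A. Occupation measures

Let $f(\pi;x,u)=(1-\beta)\sum_{t\ge1}\beta^{t-1}P^\pi(X_t=x,U_t=u)$. Define

$$(A\rho)(y)=\sum_u\rho(y,u)-\beta\sum_{x,u}\rho(x,u)P_{xy}(u),\qquad Q=\{\rho\ge0:A\rho=(1-\beta)\sigma\}.$$

*Theorem 1 ([2, Theorems 3.2 and 3.3]):* The set of vectors $f(\pi)$ is the polytope $Q$. If $\rho\in Q$, then $\rho=f(\pi)$ for every policy that satisfies

$$\pi(u|x)=\rho(x,u)\Big/\sum_{u'}\rho(x,u')\tag{1}$$

wherever the denominator is positive.

We write $C\rho=\sum c(x,u)\rho(x,u)$ and $D\rho=\sum d(x,u)\rho(x,u)$. Then $C(\pi)=Cf(\pi)$ and $D(\pi)=Df(\pi)$. In particular $F$ is convex, and continuous on $\Omega$.

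### B. Faces and potentials

Let $\Phi$ be a nonempty face of $Q$. Let $S(\Phi)$ be the set of pairs whose coordinate is not identically zero on $\Phi$, and let $X(\Phi)$ be the set of their states. We say that $\Phi$ *uses* these pairs and *visits* these states. Let $W(\Phi)\subset\mathbb R^K$ be the linear space parallel to $D\Phi$.

For $\lambda\in\mathbb R^K$, a *$\lambda$-potential* on $\Phi$ is a function $h$ on $X(\Phi)$ such that

$$h(x)=\lambda\cdot d(x,u)+\beta\sum_yP_{xy}(u)h(y)\qquad\text{for all }(x,u)\in S(\Phi).\tag{2}$$

The following facts are standard.

*Lemma 2:*

(i) $X(\Phi)$ is the set of states reachable from the support of $\sigma$ using pairs in $S(\Phi)$.

(ii) $\dim\Phi=|S(\Phi)|-|X(\Phi)|$.

(iii) A $\lambda$-potential on $\Phi$ exists if and only if $\lambda\perp W(\Phi)$. It is then unique.

*Proof:* For (i), apply Theorem 1 to a relative interior point of $\Phi$.

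Let $A_\Phi$ be the submatrix of $A$ with rows $X(\Phi)$ and columns $S(\Phi)$. By (i), the other rows of $A$ vanish on these columns. Hence the linear space parallel to $\Phi$ is $\ker A_\Phi$. Choosing one column for each state gives an invertible submatrix $I-\beta P^\top$, with $P$ stochastic. So $A_\Phi$ has full row rank, which gives (ii).

Equation (2) says that $A_\Phi^\top h=\lambda\cdot d$ on $S(\Phi)$. This is solvable exactly when $\lambda\cdot d$ annihilates $\ker A_\Phi$, and full row rank gives uniqueness. ■

### C. Continuous selection

The next lemma is a form of the lifting theorem of [8]. Its exchange argument also appears in the proof of [1, Theorem 13].

*Lemma 3:* Let $R$ be a polytope, $L$ a linear map and $\ell$ a linear function. There is a continuous, piecewise affine map $\varphi:L(R)\to R$ such that $\varphi(b)$ is a vertex of $R\cap L^{-1}(b)$ that minimizes $\ell$ there. Each $\varphi(b)$ lies in a face of $R$ of dimension at most $\operatorname{rank}L$.

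*Proof:* Let $\varphi(b)$ minimize $(\ell(z),z_1,z_2,\dots)$ lexicographically over $R\cap L^{-1}(b)$. It is a vertex of that set.

Let $\Phi$ be the face of $R$ that has $\varphi(b)$ in its relative interior, and let $z\in\Phi$. Suppose some $z'\in R$ with $Lz'=Lz$ were lexicographically better than $z$. For small $t>0$, the point $\varphi(b)+t(z'-z)$ would lie in $R$ and be better than $\varphi(b)$. Hence $z=\varphi(Lz)$.

The range of $\varphi$ is therefore a union of closed faces, on which $L$ is one-to-one. This gives the bound on the dimension, and shows that $\varphi$ is continuous and piecewise affine. ■

## IV. Lower Bounds

Both examples have actions $0$ and $1$ and an absorbing state. Transitions that are not specified lead to that state, and costs that are not specified are zero.

### A. Nearly optimal families

*Theorem 4:* For every $K$ and $\beta$ there is a model with $3K+1$ states, two actions and $\Omega=(-1,1)^K$ with the following properties. Let $0<\varepsilon<1$, and consider any $\varepsilon$-optimal family defined near $0$.

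(i) If it is continuous at $0$, then $\pi_V$ has at least $2K$ randomizations for every sufficiently small $V$ with no zero coordinate.

(ii) If it is differentiable at $0$, then $\pi_0$ has at least $3K$ randomizations.

(iii) If it is $s$-retunable at $0$, then $s\ge3K$.

*Proof:* Take states $o_k,a_k,b_k$ for $1\le k\le K$, with $\sigma$ uniform on the $o_k$. Action $1$ at $o_k$ costs $K/(1-\beta)$, and leads to $a_k$ or $b_k$ with probability $1/2$ each. Set

$$d_k(a_k,1)=-d_k(b_k,1)=\frac{2K}{\beta(1-\beta)}.$$

Let $q_k,s_k,t_k$ be the probabilities of action $1$ at $o_k,a_k,b_k$. Then

$$C(\pi)=\sum_kq_k,\qquad D_k(\pi)=q_k(s_k-t_k).\tag{3}$$

Thus $F(V)=\sum_k|V_k|$. For small $V$ we have $F(V)+\varepsilon<1$, so that $q_k<1$ for all $k$. If also $V_k\ne0$, then $q_k>0$ and $s_k-t_k$ has the sign of $V_k$.

(i) The difference $s_k-t_k$ takes both signs arbitrarily near $0$. By continuity it tends to zero as $V\to0$. For small $V$ with $V_k\neq0$ we therefore have $0<|s_k-t_k|<1$. So the policy randomizes at $a_k$ or at $b_k$, as well as at $o_k$.

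(ii) Differentiating (3) with respect to $V_k$ at $0$ gives

$$1=q_k'(s_k-t_k)+q_k(s_k'-t_k').$$

A probability that equals $0$ or $1$ at $V=0$ has an extremum there, so its derivative vanishes. Hence $q_k(0)=0$ is impossible, and $0<q_k(0)<1$. By (3), $s_k(0)=t_k(0)$, and so $s_k'\ne t_k'$. Their common value must then lie strictly between $0$ and $1$. All three states randomize.

(iii) Both actions are used at $o_k$. A value $V_k>0$ requires action $1$ at $a_k$ and action $0$ at $b_k$. A value $V_k<0$ requires the other two actions. ■

*Remark 5:* All the randomizations counted in this proof occur at states that the policy visits. Exact optimality in this model forces $|s_k-t_k|=1$ whenever $V_k\ne0$. So no optimal family is continuous at $0$, and the upper bounds of Section V need $\varepsilon>0$.

### B. Optimal families

Even when a continuous optimal family exists, it may need many randomizations.

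*Theorem 6:* Let $n=2^{m+1}$ with $m\ge2$. For every $\beta$ there is a model with $n$ states, two actions, $K=2$ and $0\in\Omega$ that has a locally Lipschitz optimal family on $\Omega$. Every optimal family defined near $0$ satisfies the following.

(i) If it is continuous at $0$, then it has at least $m=\log_2n-1$ randomizations at values arbitrarily close to $0$.

(ii) Suppose $|\pi_V-\pi_0|=O(|V|^\alpha)$, where $0<\alpha\le1$ and $a=\lfloor1/\alpha\rfloor+1\le m$. Then $\pi_0$ has at least $2^{m-a}$ randomizations. For $\alpha=1$ this number is $n/8$.

*Proof:* The process starts at the root of a complete binary tree of depth $m$. At an internal node, the action selects a child. Let $e_1,\dots,e_N$, with $N=2^m$, be the consecutive vertices of a regular polygon on the unit circle. At leaf $j$, action $1$ has $c=\kappa$ and $d=\kappa e_j$, where $\kappa=1/((1-\beta)\beta^m)$.

Let $y_j$ be the probability of reaching leaf $j$ and using action $1$ there. Then

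$$C(\pi)=\sum_jy_j,\qquad D(\pi)=\sum_jy_je_j.$$

Every $y\ge0$ with $\sum y_j\le1$ is attainable, so the feasible set is the polygon.

Write a feasible $V$ as $\tau e_j+\tau'e_{j+1}$, with $\tau,\tau'\ge0$ and indices modulo $N$. The linear function that equals $1$ at $e_j$ and $e_{j+1}$ is less than $1$ at the other vertices. Hence a policy is optimal exactly when $y_j=\tau$, $y_{j+1}=\tau'$ and the other $y_i$ vanish.

This $y(V)$ is continuous and piecewise linear. On $\Omega$, reach leaf $j$ with probability $p_j=y_j+(1-\sum_iy_i)/N>0$, and use action $1$ there with probability $y_j/p_j$. This defines a locally Lipschitz optimal family.

(i) Walk down from the root, always taking an action whose probability under $\pi_0$ is at most $1/2$. Let $j$ be the leaf reached, and let $V=\tau e_j$ with $\tau>0$ small. Each action on the walk has positive probability under $\pi_V$, since $y_j>0$. By continuity it also has probability less than $1$. So all $m$ internal nodes on the walk randomize.

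(ii) Suppose $z$ actions on the path to leaf $j$ have probability zero under $\pi_0$. At $V=\tau e_j$ we get $\tau=y_j=O(\tau^{\alpha z})$, and so $z<a$.

Consider the $2^{m-a}$ disjoint subtrees rooted at depth $m-a$. If $\pi_0$ were deterministic at all internal nodes of one of them, then following the unused actions would give $z\ge a$. So each subtree contains a randomization. ■

## V. Matching Upper Bounds

### A. Families near a given value

Fix $V^0\in\Omega$. Let $G=\{\rho\in Q:D\rho=V^0\}$, and let $B$ be a vertex of $G$ that minimizes $C$. In this subsection, "face" without qualification means a face of $G$ that contains $B$.

For such a face $H$, let $\widehat H$ be the smallest face of $Q$ containing it. We write $S(H)$, $X(H)$ and $W(H)$ for the objects attached to $\widehat H$, and put $k(H)=\dim W(H)$. We have $H=\widehat H\cap G$, and $H$ meets the relative interior of $\widehat H$. So Lemma 2 gives

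$$|S(H)|-|X(H)|=\dim\widehat H=\dim H+k(H).\tag{4}$$

Since $V^0\in\Omega$, the set $G$ meets the relative interior of $Q$. Hence $k(G)=K$.

At a visited state, the number of randomizations of $H$ is the number of actions it uses there, minus one. Elsewhere it is zero. These numbers sum to (4), and do not decrease when $H$ is enlarged. We shall use two further facts.

(a) If $H\subsetneq T$ are faces, then $T$ uses an additional action at some state of $X(H)$. Otherwise Lemma 2(i) would give $S(H)=S(T)$.

(b) Let $H\subset T$ be faces, and let $T$ use a given pair. Then some face between $H$ and $T$, of dimension at most $\dim H+1$, uses that pair. Indeed, if $H\neq T$, the faces of $T$ of dimension $\dim H+1$ that contain $H$ affinely span $T$.

Call a face $T$ *minimal* if $k(H)<k(T)$ for every face $H\subsetneq T$. Every face contains a minimal face with the same space $W$. The next lemma is the key step.

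*Lemma 7:* Let $T$ be minimal. Let $T''\subset T'\subset T$ be faces such that $T'$ is a facet of $T$ and $W(T'')=W(T')$. Put $m=k(T)-k(T')\ge1$, and call the pairs in $S(T)\setminus S(T')$ *new*. Then every face of $T$ that is not contained in $T'$ uses all the new pairs, and

$$\dim T'-\dim T''\le m.$$

*Proof:* The coordinate of a new pair is nonnegative on $T$, is not identically zero there, and vanishes on the facet $T'$. It is therefore positive on $T\setminus T'$. This proves the first claim.

Let $Y$ be the set of states of $X(T')$ that have a new pair. It is nonempty by (a). By (4), $T$ has $m+1$ more randomizations than $T'$, so $|Y|\le m+1$.

By (b), there is a face $T_1$ between $T''$ and $T$, of dimension $\dim T''+1$, that uses a new pair. It then uses all of them, and so visits $Y$. Take a path from the support of $\sigma$ to $Y$ using pairs in $S(T_1)$. Stop it at its first state $y_0$ in $Y$. This path stays in $X(T')$, and all its pairs belong to $S(T')$ as well.

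For each $y\in Y\setminus\{y_0\}$ choose a pair $(y,u_y)\in S(T')$. Applying (b) at most $m$ times, we enlarge $T_1$ to a face $T^*\subset T$ that uses all these pairs and satisfies

$$\dim T^*\le\dim T''+1+m.\tag{5}$$

We show that $W(T^*)=W(T)$. Minimality then gives $T^*=T$, and (5) proves the lemma.

Let $\lambda\perp W(T^*)$. Then $\lambda\perp W(T'')=W(T')$. So there are $\lambda$-potentials $h^*$ on $X(T^*)$ and $h'$ on $X(T')$. On $Z=X(T^*)\cap X(T')$, the difference $g=h^*-h'$ satisfies

$$g(x)=\beta\sum_yP_{xy}(u)g(y)\qquad\text{for }(x,u)\in S(T^*)\cap S(T').\tag{6}$$

All successors of such a pair lie in $Z$. Every state of $Z$ other than $y_0$ has such a pair. For states in $Y$ this holds by construction, and the other states have no new pairs.

Changing the sign of $\lambda$ if necessary, assume $g(y_0)\ge0$. By (6) and $\beta<1$, the function $g$ cannot have a negative minimum. So $g\ge0$ on $Z$.

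Potentials on $T''$ are unique. Hence $g=0$ on $X(T'')$, which contains the support of $\sigma$. Since $g\ge0$, equation (6) carries the value zero along our path, and $g(y_0)=0$. The minimum argument now applies to $-g$ as well, so $g=0$ on $Z$.

Thus $h^*$ and $h'$ combine into one function that satisfies (2) on $S(T^*)\cup S(T')=S(T)$. By Lemma 2, $\lambda\perp W(T)$. ■

*Lemma 8:* Let $T$ be minimal.

(i) $\dim T\le2k(T)$.

(ii) For every $y\in X(T)$ there is a face $H\subset T$, with $\dim H\le k(T)$, that visits $y$ and every state at which $T$ randomizes.

*Proof:* We use induction on $\dim T$. If $T=B$, take $H=B$.

Otherwise choose a facet $T'$ of $T$ that contains $B$. If $y\notin X(B)$, the points of $T$ that give no mass to $y$ form a proper face containing $B$. In that case we choose $T'$ to contain this face. In either case, every face of $T$ that is not contained in $T'$ visits $y$.

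Let $T''\subset T'$ be minimal with $W(T'')=W(T')$. Put $m=k(T)-k(T')\ge1$ and $p=\dim T'-\dim T''$. Lemma 7 gives $p\le m$. By induction,

$$\dim T=\dim T''+p+1\le2k(T'')+2m=2k(T).$$

This proves (i).

Let $Y'$ be the set of states where $T'$ has more randomizations than $T''$. By (4), $|Y'|\le p\le m$. If $p\ge1$, then (a) provides a state $y'\in Y'\cap X(T'')$. If $p=0$, let $y'$ be any state of $X(T'')$. In both cases $|Y'\setminus\{y'\}|\le m-1$.

Apply the induction hypothesis to $T''$ and $y'$, and call the resulting face $H''$. Using (b), enlarge $H''$ within $T$ once so that it uses a new pair. Enlarge it at most $m-1$ more times so that it visits the rest of $Y'$. The final face $H$ has dimension at most $k(T'')+m=k(T)$. It is not contained in $T'$, so it visits $y$ and uses every new pair.

A state at which $T$ randomizes has a new pair, or lies in $Y'$, or is a state at which $T''$ randomizes. In each case $H$ visits it. ■

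*Theorem 9:* Consider any finite model, any $\sigma$ and $\beta$, any $V^0\in\Omega$ and any $\varepsilon>0$. On a neighborhood of $V^0$ there exist

(i) a Lipschitz $\varepsilon$-optimal family whose policies have at most $2K$ randomizations, and

(ii) an infinitely differentiable $\varepsilon$-optimal family whose policies all have the same support, with at most $3K$ randomizations.

By Theorem 4, neither number can be lowered, for any $K$ or $\beta$.

*Proof:* Let $T$ be a minimal face with $k(T)=K$. At states outside $X(T)$, all our policies use one fixed action.

We begin with (ii). By (4) and Lemma 8(i), $\dim\widehat T\le3K$. Choose $\rho^*$ in the relative interior of $T$, so close to $B$ that $C\rho^*<F(V^0)+\varepsilon$. Since $k(T)=K$, the map $D$ has a linear right inverse $\Lambda$ with values parallel to $\widehat T$. For $V$ near $V^0$, the point $\rho^*+\Lambda(V-V^0)$ lies in the relative interior of $\widehat T$ and has cost less than $F(V)+\varepsilon$. Formula (1) gives the family.

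For (i), take $H\subset T$ from Lemma 8(ii). Now choose $\rho^*$ in the relative interior of $H$, again with $C\rho^*<F(V^0)+\varepsilon$. Let $D'$ be a linear map into $\mathbb R^{\dim H}$ that is one-to-one on the affine hull of $H$. Put $L=(D,D')$, so that $\operatorname{rank}L\le2K$.

The point $L\rho^*$ is interior to $L(\widehat T)$. To see this, suppose $\lambda\cdot D+\mu\cdot D'$ attains its maximum over $\widehat T$ at $\rho^*$. It is then constant on $H$, so $\mu=0$. Since $V^0$ is interior to $D\widehat T$, also $\lambda=0$.

Apply Lemma 3 to $\widehat T$ and $L$, with $\ell(\rho)$ the sum of the coordinates outside $S(H)$. For $V$ near $V^0$, put $\rho_V=\varphi(V,D'\rho^*)$. This is a Lipschitz function of $V$. Moreover $\rho_{V^0}=\rho^*$, because the zero set of $\ell$ in $T$ is $H$, and $D'$ is one-to-one on $H$.

Hence, near $V^0$, we have $C\rho_V<F(V)+\varepsilon$. Also, the denominator in (1) stays away from zero at every state where $T$ randomizes, since $H$ visits these states. Define $\pi_V$ there by (1). At the other states of $X(T)$, use the single action of $S(T)$.

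The family is Lipschitz, and $f(\pi_V)=\rho_V$ by Theorem 1. It randomizes only at states that it visits. By Lemma 2(ii), its number of randomizations is the dimension of the smallest face of $Q$ containing $\rho_V$. By Lemma 3 this is at most $2K$. ■

### B. One family for all values

For most discount factors, one choice of $2K$ pairs provides control in all $K$ directions, whatever else the policy does. As in Blackwell [10], we treat values as rational functions of $\beta$.

*Lemma 10:* Fix $P$, $d$ and $\sigma$, and suppose $\Omega\neq\emptyset$ for some $\beta$. There is a set $E$ of at most $2K$ pairs with the following property, for all but finitely many $\beta$. Every face $\Phi$ of $Q$ with $E\subset S(\Phi)$ has $W(\Phi)=\mathbb R^K$.

*Proof:* Fix an action $u_0$. For a deterministic policy $\pi$, let $h^\pi=(I-\beta P_\pi)^{-1}d_\pi$ be its $\mathbb R^K$-valued value function. Put

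$$a^\pi(x,u)=d(x,u)-d(x,u_0)+\beta\sum_y\big(P_{xy}(u)-P_{xy}(u_0)\big)h^\pi(y).\tag{7}$$

Write $h$ and $a$ for these functions when $\pi$ always uses $u_0$. Subtracting the equations for $h^\pi$ and $h$ gives

$$h^\pi-h=(I-\beta P_\pi)^{-1}a(\cdot,\pi(\cdot)).\tag{8}$$

All entries are rational in $\beta$, with no pole in $[0,1)$.

We have $D(\pi)=(1-\beta)\sum_x\sigma(x)h^\pi(x)$, and the feasible set is the convex hull of these vectors. So by (8), the vectors $a(x,u)$ span $\mathbb R^K$ whenever $\Omega\ne\emptyset$. Hence some matrix

$$M=[a(x_1,u_1),\dots,a(x_K,u_K)]$$

has a determinant that is not identically zero. Choose the pairs so that this determinant vanishes to the lowest possible order at $\beta=0$.

By Cramer's rule, no $M^{-1}a(x,u)$ has a pole at $0$. By (8), the same holds for $M^{-1}(h^\pi(y)-h(y))$. Let $M^\pi$ have columns $a^\pi(x_k,u_k)$. Then (7) gives $M^{-1}M^\pi=I+O(\beta)$, so $\det M^\pi$ is a nonzero rational function. Exclude its zeros, for each of the finitely many deterministic $\pi$.

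Let $E$ consist of the pairs $(x_k,u_k)$ and $(x_k,u_0)$. Suppose $E\subset S(\Phi)$ and $\lambda\perp W(\Phi)$. Choose a deterministic $\pi$ that uses pairs of $S(\Phi)$ on $X(\Phi)$. The $\lambda$-potential on $\Phi$ equals $\lambda\cdot h^\pi$ there. Subtracting the equations (2) for $(x_k,u_k)$ and $(x_k,u_0)$ gives $\lambda^\top M^\pi=0$. Hence $\lambda=0$. ■

*Theorem 11:* Fix a finite model and $\sigma$. For all but finitely many $\beta$, and every $\varepsilon>0$, there is an infinitely differentiable $\varepsilon$-optimal family on $\Omega$ that is $3K$-retunable at every point.

*Proof:* We may assume $\Omega\ne\emptyset$. Fix an action at each state that no policy can reach, and delete these states. Take $E$ and $\beta$ as in Lemma 10.

*Step 1: correcting small errors.* For $\theta\in\mathbb R^{X\times U}$, let $\pi^\theta(u|x)$ be proportional to $\pi(u|x)e^{\theta(x,u)}$. This policy has the same support as $\pi$. Let $J(\pi)$ be the derivative of $\theta\mapsto D(\pi^\theta)$ at $0$.

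Let $\Phi$ be the smallest face of $Q$ containing $f(\pi)$, and let $z$ be parallel to $\Phi$. By (1), for small $t$ we have $f(\pi)+tz=f(\pi^{\theta(t)})$, with $\theta$ smooth and $\theta(0)=0$. So the range of $J(\pi)$ contains $W(\Phi)$. By Lemma 10, $J(\pi)$ has rank $K$ on the relatively open set

$$\Pi_E=\{\pi:f(\pi;e)>0\text{ for all }e\in E\}.$$

For $\pi\in\Pi_E$, the map $\xi\mapsto D(\pi^{J(\pi)^\top\xi})$ has the invertible derivative $JJ^\top$ at $\xi=0$. By the implicit function theorem there is a smooth policy-valued map $\Gamma(\pi,V)$, defined on a relatively open neighborhood of $\{(\pi,D(\pi)):\pi\in\Pi_E\}$, such that

$$D(\Gamma(\pi,V))=V,\qquad\Gamma(\pi,D(\pi))=\pi.$$

The policy $\Gamma(\pi,V)$ has the same support as $\pi$. Let $\mathcal N$ be the relatively open set of $(\pi,V)$ in this neighborhood with $V\in\Omega$ and $C(\Gamma(\pi,V))<F(V)+\varepsilon$.

*Step 2: a continuous approximation.* Let $\nu$ be uniform on $X$, and put $\sigma_\eta=(1-\eta)\sigma+\eta\nu$. For $\delta,\eta\in[0,1]$, consider the program

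$$\text{minimize }C\rho\quad\text{subject to}\quad A\rho=(1-\beta)\sigma_\eta,\quad D\rho=V,\quad\rho\ge\delta\mathbf 1_E.\tag{9}$$

Apply Lemma 3 with $\delta$ and $\eta$ as additional coordinates. It gives a vertex solution $\rho(V,\delta,\eta)$ that is continuous wherever (9) is feasible. At a vertex, $\rho-\delta\mathbf 1_E$ has at most $|X|+K$ positive coordinates. So $\rho$ has at most $|X|+3K$.

For $\eta>0$, every state has positive mass. Formula (1) then defines a policy $\pi(V,\delta,\eta)$ that is continuous in its arguments and has at most $3K$ randomizations. Occupation measures are linear in the initial distribution, so

$$|f(\pi(V,\delta,\eta))-\rho(V,\delta,\eta)|\le\eta\quad\text{in each coordinate}.\tag{10}$$

All states are reachable, so $Q$ contains a strictly positive vector. Every $V\in\Omega$ therefore has strictly positive preimages in $Q$, with cost arbitrarily close to $F(V)$. Also $(A,D)$ has full row rank. It follows that (9) is feasible, with value below $F(V)+\varepsilon/2$, for all small $\delta$ and $\eta$, locally uniformly in $V$. A partition of unity gives a continuous $\delta(V)>0$ for which this holds whenever $0\le\eta\le\delta(V)$.

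Let $V$ range over a compact subset of $\Omega$, and let $\eta\downarrow0$. By (10), the policies $\pi(V,\delta(V),\eta)$ eventually stay in a compact subset of $\Pi_E$. Their constraint errors tend to zero uniformly. Hence $(\pi(V,\delta(V),\eta),V)\in\mathcal N$ for all small $\eta>0$.

A second partition of unity gives a continuous $\eta(V)>0$ such that $g_V=\pi(V,\delta(V),\eta(V))$ satisfies $(g_V,V)\in\mathcal N$ on all of $\Omega$.

*Step 3: smoothing.* Let $\gamma(V)>0$ be smooth. Approximate each coordinate $g_V(u|x)$ by a smooth function $\psi_{x,u}(V)$, with error less than $\gamma(V)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define a policy $\tilde g_V$ by normalizing the weights

$$\psi_{x,u}(V)\,\chi\big(\psi_{x,u}(V)/\gamma(V)\big).$$

These weights are nonnegative, and lie within $3\gamma(V)$ of $g_V(u|x)$. If the function $\gamma$ is small enough, then $\tilde g_V$ is well defined and smooth, and $(\tilde g_V,V)\in\mathcal N$.

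If $g_{V^0}(u|x)=0$, the corresponding weight vanishes near $V^0$. So near $V^0$, the support of $\tilde g_V$ is contained in that of $g_{V^0}$. The family $\pi_V=\Gamma(\tilde g_V,V)$ has all the required properties. ■

### C. Inequality constraints

Let COPi$(V)$ be the problem with the constraints $D(\pi)\le V$.

*Corollary 12:* Theorem 6 also holds for policies that are optimal for COPi$(V)$, $V\in\Omega$.

*Proof:* In that model, replace $c$ by $c-2(d_1+d_2)$. The optimal policies for COP do not change, and its value becomes $F(V)-2(V_1+V_2)$. The original $F$ has Euclidean Lipschitz constant $1/\cos(\pi/N)\le\sqrt2$. So the new value is strictly larger at every feasible $V'\le V$ with $V'\ne V$. Hence COPi$(V)$ and COP$(V)$ have the same optimal policies. ■

*Remark 13:* Theorem 4, in contrast, depends on the constraints being equalities. For COPi, repeat Step 2 with $E=\emptyset$, with the constraints $D\rho\le V-\delta\mathbf 1$, and with $\eta$ small relative to $\delta$. The slack absorbs the errors of (10) and of Step 3, so no correction is needed. For every $\beta$ and $\varepsilon>0$, this gives feasible $\varepsilon$-optimal policies for COPi that are smooth on $\Omega$ and have at most $K$ randomizations.

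## VI. Conclusions

The bound of $K$ randomizations does not survive the requirement that a policy follow every small change in $K$ equality constraints. For $\varepsilon$-optimal policies near an interior value, the sharp bounds are $2K$ for continuity and $3K$ for differentiability or a fixed set of actions. For exactly optimal policies, there is no bound independent of the model, even for $K=2$.

Two questions about families on all of $\Omega$ remain open. We do not know whether the exceptional discount factors in Theorem 11 can be removed. Nor do we know whether $2K$ randomizations always suffice for a continuous $\varepsilon$-optimal family on $\Omega$.

## References

[1] A. Zadorojniy and A. Shwartz, Robustness of policies in constrained Markov decision processes, *IEEE Trans. Automatic Control* 51, pp. 635–638, 2006.

[2] E. Altman, *Constrained Markov Decision Processes*, Chapman & Hall/CRC, 1999.

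[3] K. W. Ross, Randomized and past-dependent policies for Markov decision processes with multiple constraints, *Operations Research* 37, pp. 474–477, 1989.

[4] E. Altman and A. Shwartz, Sensitivity of constrained Markov decision processes, *Ann. Operations Research* 32, pp. 1–22, 1991.

[5] E. A. Feinberg and U. G. Rothblum, Splitting randomized stationary policies in total-reward Markov decision processes, *Math. Operations Research* 37, pp. 129–153, 2012.

[6] Y. Li, P. Ju and N. B. Shroff, How to find the exact Pareto front for multi-objective MDPs?, arXiv:2410.15557, 2024.

[7] J. Luo and N. Pappas, Computing the exact Pareto front in average-cost multi-objective Markov decision processes, arXiv:2604.02196, 2026.

[8] D. W. Walkup and R. J.-B. Wets, Lifting projections of convex polyhedra, *Pacific J. Math.* 28, pp. 465–475, 1969.

[9] E. Steinitz, Bedingt konvergente Reihen und konvexe Systeme (Schluss), *J. Reine Angew. Math.* 146, pp. 1–52, 1916.

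[10] D. Blackwell, Discrete dynamic programming, *Ann. Math. Statist.* 33, pp. 719–726, 1962.
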